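# When does the leave-one-out error estimate the test error of weighted SVM? A sharp threshold with applications in hyperparameter selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The span-rule, the span bound and the $\xi$-$\alpha$ bound are substitutes for the leave-one-out error of an SVM. Their use rests on the near-unbiasedness of that error, which does not imply that it is close to the test error of the trained model. We study when the two are close, for an arbitrary data distribution and an arbitrary kernel bounded by one. Stability theory gives such guarantees only if the largest instance weight $C$ tends to zero as the training set size $l$ grows. We prove that when the instance weights contain a small continuous random component, for example a 1% jitter, the threshold is instead $C\approx l$, up to logarithmic factors. The main results are: (a) the mean square difference of the two errors, averaged over the decision threshold and over $n<l\le 2n$, is $O((C\log^3 n/n)^{1/9})$, and a bound of the same kind holds at every single $l$; (b) the difference can be a constant once $C\ge n(\log n)^{O(1)}$; (c) for the standard SVM with any fixed $C$, the leave-one-out error can underestimate the test error by a constant with probability tending to one half; and (d) the bound in (a) is false without the random component of the weights, and false without averaging over the threshold. An oracle inequality for hyperparameter selection follows.

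## 1. Introduction

Weighted SVM assigns a separate penalty $C_i$ to each training instance (Lin and Wang, 2002). The weights and the kernel are often chosen by minimizing a cheap substitute for the leave-one-out error. Vapnik and Chapelle (2000) introduced the span bound and the span-rule for this purpose. Sarafis, Diou and Delopoulos (2018) extended both to weighted SVM. In their experiments the span-rule predicted the test error with small mean square error, and they proposed further study of the role of the weights in generalization.

This approach has two steps: the substitute should be close to the leave-one-out error, and the leave-one-out error should be close to the test error. The second step is justified by an identity between expectations. Model selection needs more, since it compares models trained on one particular sample.

For nearest neighbor rules, a distribution-free mean square bound has been known since Rogers and Wagner (1978). For the soft-margin SVM, the corresponding bounds come from uniform stability and vanish only if $C\to0$. They do not cover the default value $C=1$, or grids such as $2^{-6}\le C\le 2^{10}$. In that range one instance can change its own predicted label, so the training error need not be close to the test error.

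### 1.1 Contribution of this work

- Theorem 1 bounds the mean square error of the leave-one-out estimate, averaged over decision thresholds, when the weights have a continuous random component. It assumes nothing about the dimension, the spectrum of the kernel, the margin or the label noise. The bound vanishes at every size $l$ if $C^4\log^3l=o(l)$, and at all but a vanishing fraction of sizes if $C\log^3 l=o(l)$.
- Theorem 2 shows that the second range is optimal up to a power of $\log l$. It also shows that the leave-one-out error of the standard SVM is not uniformly consistent for any fixed $C$.
- The two theorems show a benefit of instance weights. For fixed $C$ and equal weights, leave-one-out can fail on an interval of thresholds of length $1/\mathrm{polylog}(l)$. After a 1% jitter, the set of failing thresholds has polynomially small expected length, for every distribution.
- Corollaries 1 and 2 give a bound for the ordinary leave-one-out error, with an observable correction term, and an oracle inequality for hyperparameter selection.

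### 1.2 Organization

Section 2 fixes the notation and Section 3 discusses earlier work. Section 4 develops the upper bound, Section 5 applies it to hyperparameter selection, and Section 6 states the lower bounds. Section 7 concludes. Appendix A contains the proofs.

## 2. Preliminaries

### 2.1 The weighted SVM algorithm

The training set $T_l$ consists of $l$ i.i.d. instances $(\mathbf x_i,y_i,C_i)$. The vectors $\mathbf x_i$ lie in the unit ball of a separable Hilbert space, which may be the feature space of a kernel. The labels are $y_i\in\{-1,+1\}$, and $0<C_i\le C$. For $f(\mathbf x)=\mathbf w\cdot\mathbf x+b$, put

$$\xi_i(f)=(1-y_if(\mathbf x_i))_+,\qquad F_T(f)=\tfrac12\|\mathbf w\|^2+\sum_{i\in T}C_i\,\xi_i(f).$$

The weighted SVM solution $f_T$ minimizes $F_T$. Its vector $\mathbf w_T$ is unique, and ties are broken by taking the smallest $|b|$. Comparison with $f=0$ and the tie-breaking rule give

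$$F_{T_l}(f_{T_l})\le Cl,\qquad |b_{T_l}|\le 1+\|\mathbf w_{T_l}\|\le 1+\sqrt{2Cl}. \tag{1}$$

**Definition 1** *Let $C\ge1$ and $0<\eta\le1$. The weights are $(C,\eta)$-diffuse if each instance carries a random variable $\underline C_i\ge0$ such that, given $(\mathbf x_i,y_i,\underline C_i)$, the law of $C_i$ dominates $1/C$ times Lebesgue measure on $[\underline C_i,\underline C_i+\eta C]$.*

Weights derived from noisy continuous importance scores can satisfy this condition as they are. The user can also enforce it. Multiplying base weights in $[cC,C]$ by independent uniform factors from $[1-s,1]$ produces $(C,cs)$-diffuse weights, and changes $F_T$ by a relative amount of at most $s$. The case $C<1$ reduces to $C=1$ by multiplying the vectors by $\sqrt C$ and dividing the weights by $C$.

### 2.2 The leave-one-out error theorem

The classifier with threshold $\theta$ predicts $+1$ exactly when $f(\mathbf x)>\theta$. Let $R^\theta$ be the test error of this classifier for $f=f_{T_l}$, conditional on $T_l$. Let $R^\theta_{\rm LOO}$ be its leave-one-out error, in which instance $p$ is classified by the solution $f^p$ trained without it. The usual errors correspond to $\theta=0$.

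We use the Rogers–Wagner inequality in the form given by Devroye, Györfi and Lugosi (1996, Theorem 24.2). It holds for every rule that is symmetric in i.i.d. instances, so the weights may be treated as part of the input. For an independent test vector $\mathbf x$, it reads

$$E\,(R^\theta_{\rm LOO}-R^\theta)^2\le\frac1l+6\Pr\big\{\mathbb 1[f_{T_l}(\mathbf x)>\theta]\ne\mathbb 1[f_{T_{l-1}}(\mathbf x)>\theta]\big\}. \tag{2}$$

Let $\operatorname{clip}$ denote truncation to $[-1,1]$, and define

$$\beta_l=E\,\big|\operatorname{clip}f_{T_l}(\mathbf x)-\operatorname{clip}f_{T_{l-1}}(\mathbf x)\big|,\qquad \mathcal E_l=\int_{-1}^1E\,(R^\theta_{\rm LOO}-R^\theta)^2\,d\theta .$$

The probability in (2) integrates to $\beta_l$ over $[-1,1]$. Hence

$$\mathcal E_l\le 2/l+6\beta_l. \tag{3}$$

Throughout, $K$ denotes an absolute constant whose value may change from line to line.

## 3. Related Work

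The span bound (Vapnik and Chapelle, 2000; Sarafis et al., 2018) and the $\xi$-$\alpha$ bound (Joachims, 2000) bound the leave-one-out error, and through it the expected test error. Margin bounds, such as that of Hanneke and Kontorovich (2026) for the hard-margin SVM, bound the test error from above. Campi and Garatti (2023) obtain two-sided bounds from the size of a compressed set. For SVM, their two-sided bounds concern margin violations rather than misclassifications.

Bousquet and Elisseeff (2002) proved that the SVM without offset has uniform stability of order $C$ in our normalization. Later work, including Bousquet, Klochkov and Zhivotovskiy (2020), sharpened the resulting tail bounds. In terms of the regularization parameter $\lambda=1/(2Cl)$, this theory needs $\lambda\gg1/l$. Theorem 1 reaches $\lambda\gg\log^3l/l^2$.

Another line of work analyzes leave-one-out estimates when the dimension is proportional to $l$ (Rahnama Rad, Zhou and Maleki, 2020; Zou et al., 2024; Bellec, 2025; Pintelas, 2027). Its leave-one-out guarantees use differentiable training losses and assumptions on the feature distribution. Ensembling gives stability without such assumptions (Soloff, Barber and Willett, 2024; Barber and Samworth, 2026), but it replaces one model by an average of many.

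Kearns and Ron (1999) and Pintelas (2027) construct artificial learning rules for which cross-validation fails, and parity is a standard device in such examples. In Theorem 2 the rule is the SVM itself, and only the distribution is designed.

Our proofs borrow several ideas. That random costs isolate a minimizer goes back to Mulmuley, Vazirani and Vazirani (1987); see Block et al. (2022) and Chatterjee and Ray (2024) for related stability results. The proof of Lemma 2 uses a decomposition in the spirit of Frieze and Kannan (1999). Lemma 3 applies the Markov property of Poisson stopping sets (Zuyev, 1999; Last and Molchanov, 2022), and is related to the results of Campi and Garatti. We also use the Gaussian PAC-Bayes argument of Langford and Shawe-Taylor (2002), and a linear relaxation of sorting networks similar to that of Goemans (2015).

## 4. Leave-One-Out Error Bound for Weighted SVM

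Deleting an instance can move $\mathbf w$ by a distance that does not tend to zero, so $\beta_l$ cannot be controlled by $\|\mathbf w_{T_l}-\mathbf w_{T_{l-1}}\|$ alone. We show in turn that the two solutions are nearly optimal for the same problem, that they have nearly the same slacks on the training set, and that they have nearly the same slacks on new instances.

### 4.1 The cost of deleting an instance

Let $\tau_l=F_{T_{l-1}}(f_{T_l})-F_{T_{l-1}}(f_{T_{l-1}})$ and $h_l=E\tau_l/C$.

**Lemma 1** *We have $\|\mathbf w_{T_l}-\mathbf w_{T_{l-1}}\|^2\le2\tau_l$. Moreover,*

$$h_l\le E\,\xi_l(f_{T_{l-1}}),\qquad \sum_{l=1}^nh_l\le n,\qquad h_l\le1+2C .$$

See Appendix A.1 for the proof. The first bound on $h_l$ is the expected hinge loss on a test instance.

### 4.2 Slacks of nearly optimal solutions

Random weights do not make the slack vectors of nearly optimal solutions close in general. The next lemma shows that they do make them indistinguishable by any family of tests with small Gaussian width. It requires no convexity.

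**Lemma 2** *Let $M\ge k\ge1$ and $\sigma>0$. Let $\Xi$ be a nonempty subset of $\{\xi\in[0,\infty)^k:\|\xi\|_1\le M\}$, and let $G:\Xi\to[0,\infty)$. Let $\Psi\subseteq[-1,1]^k$ be symmetric and contain the all-ones vector. Write $\|d\|_\Psi=\sup_{\psi\in\Psi}\psi\cdot d$, and let $W$ be the mean of this seminorm at a standard Gaussian vector.*

*Let $g$ be a standard Gaussian vector conditioned on a set of probability at least $1/2$. Suppose that $\xi,\xi',\tau$ are measurable functions of $g$, and that both $\xi$ and $\xi'$ minimize $\zeta\mapsto G(\zeta)+\sigma g\cdot\zeta$ over $\Xi$ up to additive error $\tau$. Then*

$$E\|\xi-\xi'\|_\Psi\le10M\left(\frac{W\,E\tau\,\log(eM)}{\sigma M}\right)^{1/3}.$$

See Appendix A.2 for the proof. For SVM, the signs of the slack differences are given by the affine function $f_{T_l}-f_{T_{l-1}}$. Lemma 1 places this function in a family of small width, so Lemma 2 yields a bound in the $\ell_1$ norm.

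### 4.3 From the training set to new instances

Let $\omega$ denote an instance, possibly with additional marks that the algorithm ignores, and let $P$ be its law. Define the surplus $a_T(\omega)=(yf_T(\mathbf x)-1)_+$. Although the slack can be overfitted severely, the surplus cannot.

**Lemma 3** *For every measurable function $\varphi(\omega,a)$ with values in $[0,1]$,*

$$E\exp\Big\{\frac l2\int\varphi(\omega,a_{T_l}(\omega))\,dP(\omega)-\sum_{i=1}^l\varphi(\omega_i,a_{T_l}(\omega_i))\Big\}\le e\sqrt l .$$

See Appendix A.3 for the proof. The lemma is useful because the amount by which another function $\tilde f$ increases the slack depends on $f_T$ only through the surplus and the difference $f_T-\tilde f$:

$$\big(\xi(\tilde f)-\xi(f_T)\big)_+=\big(y\,(f_T-\tilde f)(\mathbf x)-a_T(\omega)\big)_+ . \tag{4}$$

This follows by considering the cases $yf_T(\mathbf x)\le1$ and $yf_T(\mathbf x)>1$.

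### 4.4 The error bound

**Theorem 1** *Suppose that the weights are $(C,\eta)$-diffuse. For every distribution of $(\mathbf x,y)$ and every $l\ge3$, with $h=\max(1,h_l)$,*

$$\beta_l+\mathcal E_l\le\frac K{\eta^2}\left(\frac{C\,h^3\log^3l}{l}\right)^{1/9}. \tag{5}$$

*In particular, for all $l,n\ge3$,*

$$\beta_l+\mathcal E_l\le\frac K{\eta^2}\left(\frac{C^4\log^3l}{l}\right)^{1/9},\qquad \frac1n\sum_{l=n+1}^{2n}(\beta_l+\mathcal E_l)\le\frac K{\eta^2}\left(\frac{C\log^3n}{n}\right)^{1/9}. \tag{6}$$

See Appendix A.4 for the proof. By Lemma 1, the full range $C=o(l/\log^3l)$ also applies at individual sizes whenever the expected test hinge loss is bounded.

At the threshold $\theta=0$, the only further obstacle is an accumulation of leave-one-out predictions near zero. This is visible in the training set.

**Corollary 1** *For $0<\gamma\le1$, let $N_\gamma$ be the fraction of instances with $|f^p(\mathbf x_p)|<\gamma$. Then*

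$$E\,(R^0_{\rm LOO}-R^0)^2\le\frac1l+\frac{6\beta_l}\gamma+6\,EN_\gamma .$$

Indeed, if the two classifiers in (2) disagree at $\theta=0$, then either $|f_{T_{l-1}}(\mathbf x)|<\gamma$ or the clipped predictions differ by at least $\gamma$. The first event has probability $EN_\gamma$, and the second has probability at most $\beta_l/\gamma$.

## 5. Hyperparameter Selection Using the Leave-One-Out Error

Consider $J$ candidates, each consisting of a kernel and a rule that assigns diffuse weights. The selection procedure has three steps.

1. Generate the weights of each candidate, and draw an independent threshold $\theta$ uniformly from $[-\gamma,\gamma]$, where $0<\gamma\le1$.
2. Compute the leave-one-out error $R^{\theta,j}_{\rm LOO}$ of each candidate.
3. Return a candidate $\hat\jmath$ with the smallest value, trained on all instances and used with threshold $\theta$.

**Corollary 2** *Let $\beta_l^{(j)}$ be the quantity bounded in Theorem 1 for candidate $j$. Then*

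$$E\Big[R^{\theta,\hat\jmath}-\min_jR^{\theta,j}\Big]\le2\Big(\frac Jl+\frac3\gamma\sum_{j=1}^J\beta_l^{(j)}\Big)^{1/2}.$$

To see this, bound the excess error by $2\max_j|R^{\theta,j}_{\rm LOO}-R^{\theta,j}|$, bound the maximum by the Euclidean norm, and average (2) over $\theta$.

If step 2 uses substitutes $t^{(j)}$, such as those of the span-rule, the bound increases by at most $2E\max_j|t^{(j)}-R^{\theta,j}_{\rm LOO}|$. Any guarantee on the accuracy of a substitute therefore gives a guarantee for the selected model.

## 6. Lower Bounds

**Theorem 2** *There is an absolute constant $K$ with the following property. In each setting below, and for all large $n$, there is a finitely supported distribution of $(\mathbf x,y)$ with $\|\mathbf x\|\le1$ for which each of the events*

$$\big\{R^\theta-R^\theta_{\rm LOO}\ge\tfrac1{200}\text{ for all }|\theta|\le\theta_0\big\},\qquad\big\{R^\theta_{\rm LOO}-R^\theta\ge\tfrac1{200}\text{ for all }|\theta|\le\theta_0\big\}$$

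*has probability tending to $1/2$, uniformly over $n<l\le2n$.*

*(a) All weights equal a fixed $C>0$, and $\theta_0=(\log n)^{-K}$.*

*(b) The weights are arbitrary but at least $20$, and $\theta_0=0$.*

*(c) The weights are arbitrary but at least $n(\log n)^K$, and $\theta_0=1/3$.*

See Appendix A.5 for the proof. The distributions make the SVM compute a parity of its own training set, and deleting a suitable instance reverses that parity.

In setting (a), $\mathcal E_l$ is at least of order $(\log n)^{-K}$, so (6) is false for equal weights. Settings (b) and (c) allow diffuse weights, for example uniform weights on $[C/2,C]$. Setting (b) shows that the term $N_\gamma$ in Corollary 1 is needed.

Setting (c) matches Theorem 1. For fixed $\eta\le1/2$, the worst-case value of $\frac1n\sum_{n<l\le2n}\mathcal E_l$ tends to zero when $C=o(n/\log^3n)$. It stays bounded away from zero when $C\ge2n(\log n)^K$.

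## 7. Conclusions

The leave-one-out error of the standard SVM is not a uniformly consistent estimate of its test error. Small random perturbations of the weights and of the decision threshold make it consistent, uniformly over distributions and bounded kernels. On average over training set sizes, this holds up to $C\approx l$ and no further, apart from logarithmic factors.

Three questions remain. We do not expect the exponent $1/9$ to be optimal. We do not know whether exceptional sizes $l$ really occur for $C$ between $l^{1/4}$ and $l$. For equal weights and fixed $C$, Theorem 2 excludes every polynomial rate for $\mathcal E_l$, but not slower convergence to zero.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

The function $F_T-\frac12\|\mathbf w\|^2$ is convex, which gives the bound on the distance. Let $V(T)=\min F_T$. Then

$$\tau_l=V(T_l)-V(T_{l-1})-C_l\xi_l(f_{T_l})\le V(T_l)-V(T_{l-1})\le C\,\xi_l(f_{T_{l-1}}).$$

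This gives the first bound on $h_l$. Telescoping and (1) give the second.

For the third, let $\alpha$ maximize the dual objective $\sum\alpha_i-\frac12\|\sum\alpha_iy_i\mathbf x_i\|^2$ subject to $0\le\alpha_i\le C_i$ and $\sum\alpha_iy_i=0$. Write $\xi_i=\xi_i(f_{T_l})$, and let $A$ be the sum of the $\alpha_i$ over either class. Let $\tau^{(p)}=V(T_l)-V(T_l\setminus p)-C_p\xi_p$, which has the same law as $\tau_l$. It vanishes if $\alpha_p=0$.

If $\alpha_p>0$, set $\alpha_p$ to zero and multiply the multipliers of the opposite class by $1-\alpha_p/A$. The result is dual feasible for $T_l\setminus p$. The change $\delta$ is supported on support vectors, and satisfies $\sum\delta_iy_i=0$ and $\|\delta\|_1=2\alpha_p$. The dual objective therefore changes by $\sum\delta_i\xi_i-\frac12\|\sum\delta_iy_i\mathbf x_i\|^2$. Since $\alpha_p\xi_p=C_p\xi_p$, duality gives

$$\tau^{(p)}\le\frac{\alpha_p}A\sum_{i:\,y_i\ne y_p}\alpha_i\xi_i+2C^2 .$$

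Summing over $p$ and using (1), we get $\sum_p\tau^{(p)}\le\sum_i\alpha_i\xi_i+2C^2l\le(C+2C^2)l$. ∎

### A.2 Proof of Lemma 2

Put $\rho=W\,E\tau\,\log(eM)/(\sigma M)$. Since $\|\xi-\xi'\|_\Psi\le2M$, we may assume $\rho\le1$. Fix $0<\varepsilon\le1$ and let $\Lambda=\log(eM)/\varepsilon$.

*Step 1: the part of a vector that the tests detect.* Let $\mathcal K$ be the closed convex hull of $\Lambda\Psi$. For $\xi\in\Xi$, let $v(\xi)$ be the unique maximizer of $\xi\cdot v-\sum_je^{v_j}$ over $\mathcal K$. Define $\zeta(\xi)=e^{v(\xi)}$ and $\Phi(\xi)=e^{v(\xi)/2}$ coordinatewise. Optimality means

$$(\xi-\zeta)\cdot(u-v)\le0\qquad\text{for all }u\in\mathcal K. \tag{7}$$

Thus $\Lambda\|\xi-\zeta\|_\Psi\le\sum_j(\xi_j-e^{v_j})v_j$. A term with $v_j\le0$ is at most $1/e$. A term with $v_j>0$ is positive only if $v_j<\log\xi_j$, so it is at most $\xi_j\log M$. Consequently

$$\|\xi-\zeta\|_\Psi\le\varepsilon M,\qquad\|\Phi\|^2=\sum_j\zeta_j\le2M, \tag{8}$$

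where the second bound uses the all-ones test.

For two points of $\Xi$, adding their inequalities (7) gives

$$(\xi-\xi')\cdot(v-v')\ge(\zeta-\zeta')\cdot(v-v')\ge4\|\Phi-\Phi'\|^2. \tag{9}$$

The last step uses $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$, which is the Cauchy–Schwarz inequality for $\int_b^at^{-1/2}dt$.

*Step 2: Gaussian comparison.* We use the Sudakov–Fernique inequality with means (Chatterjee, 2005). If two Gaussian processes have equal means and the increments of the first have smaller variances, then the first has the smaller expected supremum.

Let $g^0,g^1$ be independent standard Gaussian vectors and let $s>0$. Consider

$$X_\xi=-G(\xi)-\sigma g^0\cdot\xi+s\,g^1\cdot\Phi(\xi),\qquad Y_\xi=-G(\xi)-g^0\cdot\Big(\sigma\xi+\frac{s^2}{8\sigma}v(\xi)\Big).$$

By (9),

$$\sigma^2\|\xi-\xi'\|^2+s^2\|\Phi-\Phi'\|^2\le\Big\|\sigma(\xi-\xi')+\frac{s^2}{8\sigma}(v-v')\Big\|^2 ,$$

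so the comparison applies. Both processes are affine in finitely many Gaussian variables, so their suprema may be taken over a countable set.

Let $Z(g^0)=\sup_\xi(-G(\xi)-\sigma g^0\cdot\xi)$ and $Z_s(g^0)=E_{g^1}\sup_\xi X_\xi$. The comparison gives

$$EZ_s(g^0)\le E\sup_\xi Y_\xi\le EZ(g^0)+\frac{s^2\Lambda W}{8\sigma}.$$

Jensen's inequality gives $Z_s\ge Z$ pointwise. For the conditioned vector $g$ it follows that $E[Z_s(g)-Z(g)]\le s^2\Lambda W/(4\sigma)$.

*Step 3: conclusion.* Now let $\xi,\xi'$ be the two near-minimizers. Restricting the supremum to them gives

$$Z_s(g)-Z(g)\ge-\tau+s\,E_{g^1}\max(g^1\cdot\Phi,\,g^1\cdot\Phi')=-\tau+\frac{s\|\Phi-\Phi'\|}{\sqrt{2\pi}} .$$

Taking expectations and optimizing $s$ yields $E\|\Phi-\Phi'\|\le(2\pi\Lambda W\,E\tau/\sigma)^{1/2}$. By (8) and Cauchy–Schwarz, $\|\zeta-\zeta'\|_1\le2\sqrt{2M}\,\|\Phi-\Phi'\|$. Hence

$$E\|\xi-\xi'\|_\Psi\le2\varepsilon M+4M\sqrt{\pi\rho/\varepsilon}.$$

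Take $\varepsilon=\rho^{1/3}$, or let $\varepsilon\to0$ if $\rho=0$, and note that $2+4\sqrt\pi<10$. ∎

### A.3 Proof of Lemma 3

Call the multiset $\{\omega\in T:a_T(\omega)=0\}$ the *core* of $T$. Adding or deleting instances with positive surplus leaves $F_T$ unchanged in a neighborhood of $f_T$. Since $F_T$ and $|b|$ are convex, it leaves $f_T$ unchanged.

It follows that a submultiset $A$ is the core of $T$ if and only if $A$ is its own core and $T\setminus A$ avoids the set $Z_A=\{\omega:a_A(\omega)=0\}$. In that case $f_T=f_A$.

Let $T$ be a Poisson process with a finite intensity measure $\mu$. By this characterization and the Mecke equation, the law of its core is

$$\sum_{k\ge0}\frac1{k!}\,\mathbb 1[A\text{ is its own core}]\;e^{-\mu(Z_A)}\,\mu^{\otimes k}(dA). \tag{10}$$

Given the core, the remaining instances form a Poisson process with intensity $\mu$ on the complement of $Z_A$.

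Write $\varphi_T(\omega)=\varphi(\omega,a_T(\omega))$. We claim that

$$E\exp\Big\{\int(1-e^{-\varphi_T})\,d\mu-\sum_{\omega\in T}\varphi_T(\omega)\Big\}=1. \tag{11}$$

Given the core, the factor coming from outside $Z_A$ has mean one, by the formula for the Poisson Laplace functional. On $Z_A$ we have $\varphi_T=\varphi(\cdot,0)$. The remaining factor therefore turns (10) into the same expression for the intensity $e^{-\varphi(\cdot,0)}\mu$. That expression has total mass one, which proves (11).

Take $\mu=lP$, use $1-e^{-\varphi}\ge\varphi/2$, and condition on $|T|=l$. This event has probability at least $1/(e\sqrt l)$. ∎

### A.4 Proof of Theorem 1

Write $f=f_{T_l}$, $f'=f_{T_{l-1}}$ and $\kappa=(Ch^3\log^3l/l)^{1/9}$. We may assume $\kappa\le1$ and $\eta\ge1/l$, since otherwise (5) is trivial. In particular $C\le l$.

*Step 1: a Gaussian component of the weights.* Put $t=\sqrt{2\log(4l)}$ and $\sigma=\eta C/(8t)$. Let $g_i$ be an independent standard Gaussian variable conditioned on $|g_i|\le t$. Let $c_i$ be uniform on $\underline C_i+[5\eta C/8,\,7\eta C/8]$.

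Given $(\mathbf x_i,y_i,\underline C_i)$, the sum $c_i+\sigma g_i$ lies in $\underline C_i+[\eta C/2,\eta C]$ and has density at most $4/(\eta C)$. By Definition 1, we can therefore generate the weights as follows. Draw an independent mark $\iota_i\in\{0,1\}$ with mean $\eta/4$. If $\iota_i=1$, set $C_i=c_i+\sigma g_i$. Otherwise draw $C_i$ from the remaining part of its conditional law. Let $I=\{i\le l-1:\iota_i=1\}$.

*Step 2: training slacks.* Condition on everything except $g=(g_i)_{i\in I}$, and suppose that $I\neq\emptyset$. The vector $g$ is a standard Gaussian vector conditioned on a set of probability at least $1-2le^{-t^2/2}=1/2$. By (1), the slack vectors $\xi_I(f)$ and $\xi_I(f')$ have $\ell_1$ norm at most $M=2l/\eta$.

Let $\Xi$ consist of all slack vectors $\xi_I(\tilde f)$ with $\ell_1$ norm at most $M$. Let $G(\xi)$ be the infimum of $F_{T_{l-1}}(\tilde f)$ over all $\tilde f$ with $\xi_I(\tilde f)=\xi$, computed with $c_i$ in place of $C_i$ for $i\in I$. Then $\xi_I(f)$ and $\xi_I(f')$ minimize $G(\xi)+\sigma g\cdot\xi$ up to error $\tau_l$.

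Let $r=\sqrt{Ch}/\kappa^{3/2}\ge1$. Let $\Psi$ consist of the all-ones vector, its negative, and all vectors

$$\big(\operatorname{clip}(y_i(\mathbf u\cdot\mathbf x_i+b))\big)_{i\in I},\qquad\|\mathbf u\|\le r,\quad b\in\mathbb R .$$

Restricting to $|b|\le r+1$ does not change this set. Clipping is a contraction, so Sudakov–Fernique gives $W\le(r+(r+1)+1)\sqrt l\le4r\sqrt l$.

Put $d_i=\xi_i(f)-\xi_i(f')$ for $i\in I$. Apply Lemma 2, and remove the conditioning by Jensen's inequality:

$$E\|d\|_\Psi\le10M\left(\frac{4r\sqrt l\;Ch\,\log(eM)}{\sigma M}\right)^{1/3}\le KM\left(\frac{rh\log^{3/2}l}{\sqrt l}\right)^{1/3}=KM\kappa .$$

By Lemma 1 and Markov's inequality, $\|\mathbf w-\mathbf w'\|\le\kappa r$ with probability at least $1-2\kappa$. On this event the vector $\psi_i=\operatorname{clip}(y_i(f'-f)(\mathbf x_i)/\kappa)$ belongs to $\Psi$. The number $d_i$ lies between $0$ and $y_i(f'-f)(\mathbf x_i)$, so $\psi_id_i\ge|d_i|-\kappa$. We conclude that

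$$E\sum_{i\in I}\min(|d_i|,1)\le K\kappa l/\eta. \tag{12}$$

*Step 3: test slacks.* Let $(T,\tilde f)$ be either $(T_l,f')$ or $(T_{l-1},f)$, and let $k=|T|$. For a function $U$, define

$$\varphi_U(\omega,a)=\iota\,\min\{(yU(\mathbf x)-a)_+,1\}.$$

Let $X(U)$ be the exponent in Lemma 3 for $\varphi_U$ and the sample $T$.

We take $U$ random, of the form $U(\mathbf x)=\gamma_0+\sum_{j\ge1}\gamma_jx_j$ in an orthonormal basis. Under the *prior*, the coefficients are independent, $\gamma_j\sim N(0,\kappa^2)$ for $j\ge1$, and $\gamma_0$ is uniform on $[-B,B]$ with $B=3+2\sqrt{2Cl}$. Under the *posterior*, the Gaussian means are the coordinates of $\mathbf w_T-\tilde{\mathbf w}$, and $\gamma_0$ is uniform on $b_T-\tilde b+[-\kappa,\kappa]$. For each $\mathbf x$ the series converges almost surely under both laws; we set it to zero where it diverges.

By (1) and Lemma 1, the relative entropy of the posterior with respect to the prior is at most $\tau_l/\kappa^2+\log(B/\kappa)$. The Donsker–Varadhan inequality, Jensen's inequality and Lemma 3 give

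$$E\,E_{\rm post}X(U)\le\frac{Ch}{\kappa^2}+\log\frac B\kappa+\log(e\sqrt l)\le K\kappa l .$$

The last step uses $Ch\le\kappa^9l$, $\log l\le\kappa^9l$ and $\log(B/\kappa)\le K\log l$.

For every $\mathbf x$ we have $E_{\rm post}|U(\mathbf x)-(f_T-\tilde f)(\mathbf x)|\le2\kappa$. By (4), $E_{\rm post}\varphi_U(\omega,a_T(\omega))$ is therefore within $2\kappa$ of $\iota\min\{(\xi(\tilde f)-\xi(f_T))_+,1\}$. The mark of a test instance is independent of $(\mathbf x,y)$, so

$$\frac k2\cdot\frac\eta4\;E\min\{(\xi(\tilde f)-\xi(f_T))_+,1\}\le1+E\sum_{i\in I}\min(|d_i|,1)+K\kappa l .$$

The slacks on the left are evaluated at a test instance, and the term $1$ accounts for instance $l$. Adding the two choices of $(T,\tilde f)$ and using (12), we obtain

$$E\min(|\xi(f)-\xi(f')|,1)\le K\kappa/\eta^2 .$$

Since $y\operatorname{clip}f(\mathbf x)=1-\min(\xi(f),2)$, it follows that $\beta_l\le K\kappa/\eta^2$. Together with (3), this proves (5).

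The first bound in (6) uses $h\le3C$. For the second, Lemma 1 shows that the average of $h$ over $n<l\le2n$ is at most $3$, and $h^{1/3}$ is concave. ∎

### A.5 Proof of Theorem 2

The notation in this proof is local. Let $L=\lceil\log n\rceil$. We write $X\lesssim Y$ if $X\le L^{K_0}Y$ for an absolute constant $K_0$ and all large $n$.

*Step 1: representing a quadratic program as an SVM.* A *program* consists of real variables $v=(v_k)$, a cost $Q(v)=\frac12\sum\lambda_k(v_k+o_k)^2$ with $\lambda_k>0$, and a finite list of affine functions $A(v)$, called *atoms*. Put $\mathbf a_A=(\lambda_k^{-1/2}\partial_kA)_k$ and $\beta_A=A(-o)$. Suppose that $H\ge1$, $\|\mathbf a_A\|^2\le1/2$ and $2(1+\beta_A)^2\le H$.

Represent the atom $A$ by the vector $\mathbf x_A=(\mathbf a_A,(1+\beta_A)/\sqrt H)$ with label $+1$. Add two *anchors* $(\mathbf 0,\pm1/\sqrt H)$ with labels $\pm1$. All these vectors lie in the unit ball.

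Consider a training set of copies of these instances. Let $c_A$ be the total weight of the copies of $A$, and suppose that each anchor has total weight at least $H$. Suppose that $v$ and multipliers $\mu_A\in[0,c_A]$ satisfy

$$\nabla\Big(Q-\sum_A\mu_AA\Big)(v)=0,\qquad\mu_A=\begin{cases}0&\text{if }A(v)>0,\\c_A&\text{if }A(v)<0,\end{cases}\qquad\sum_A\mu_A(2+|\beta_A|)<H. \tag{13}$$

Then the SVM solution has margin one on both anchors, and

$$f(\mathbf x_A)=1+A(v)\quad\text{for every atom, whether or not it occurs.} \tag{14}$$

To verify this, take $\mathbf w=((\sqrt{\lambda_k}(v_k+o_k))_k,\sqrt H)$ and $b=0$. Give the anchors the total multipliers

$$\tfrac12\Big(H-\sum_A\mu_A(1+\beta_A)\mp\sum_A\mu_A\Big)\in(0,H).$$

Divide every multiplier among the copies in proportion to their weights. The KKT conditions of the SVM then hold. The anchors' multipliers lie strictly between their bounds, so $b=0$ is the only optimal offset.

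*Step 2: the cells.* Let $m=2L^{10}$, and let $N$ be the smallest multiple of $m$ with $N\ge n/10$. There are $N$ *cells*, arranged in blocks of size $m$. Cell $j$ has a sign $\sigma_j$, and half the signs in each block are positive.

Each cell has a variable $z=z_j$ and two atoms, a *probe* and a *guard*. In setting (c) it has a second variable $z'$. All cells share a variable $u$. The training set determines an integer *level* for each cell, as follows.

| | Cost | Probe | Guard | Level |
|---|---|---|---|---|
| (a) | $\frac12C\kappa(z+\delta)^2$ | $\kappa z+\varepsilon\sigma_ju-1+\frac12\mathbb 1[\sigma_j=-1]$ | $\kappa z$ | number of copies of the probe |
| (b) | $2(z+1)^2$ | $z+\varepsilon u-1$ | $z/4$ | $1$ if the probe occurs; $0$ if only the guard occurs; $-1$ if neither occurs |
| (c) | $\frac12\Lambda z^2+2z'^2$ | $u+z'+z/4-1$ | $\frac34-u-z'$ | $1$ if both occur; otherwise $0$ |

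The parameters, including two numbers $\phi$ and $\chi$ used below, are:

- (a) $\kappa=L^{-2}$, $\delta=1/(10m)$, $\varepsilon=L^{-K_1}$ and $\phi=\chi=\varepsilon C$, where $K_1\ge29$ is a large absolute constant;
- (b) $\varepsilon=n^{-3}$, $\phi=9\varepsilon N$ and $\chi=0$;
- (c) $\varepsilon=1$, $\Lambda=nL^{27}$, $\phi=7N$ and $\chi=0$.

For a block $B$, let $s_B=\sum_{j\in B}\sigma_jz_j$, and let $k_B$ be the corresponding signed sum of the levels. Put $S=\sum_Bk_B$.

*Step 3: the counter.* The remaining variables and atoms form a *counter*, which will force $u=(-1)^S/2$. It has three layers.

The first layer converts the block sums into bits. For each block and each integer $-L^6<k\le L^6$, introduce variables $t,t'$ with costs $\frac12\phi L^3(t+1)^2$ and $\frac12\phi L^3(t'+1)^2$. The atoms are

$$t,\qquad t-2(s_B-k)-\tfrac32,\qquad t',\qquad t'-2(s_B-k)-\tfrac12 .$$

The associated bit is $t-t'$. There are $D=2L^6N/m=O(n/L^4)$ bits.

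The second layer passes the bits through a sorting network of depth $O(L^2)$ (Batcher, 1968). A comparator with inputs $a,a'$ has new output variables $p,p'$, intended to be the maximum and the minimum, with cost $\frac12\phi(p^2+p'^2)$. Its atoms are

$$p-a,\qquad p-a',\qquad1-p,\qquad p',\qquad\pm\Delta,\quad\text{where }\Delta=p+p'-a-a'.$$

For the third layer, let $\Gamma=\lceil L\sqrt n\rceil$. For $-\Gamma<k\le\Gamma$, let $q_k$ be output number $D/2+k$ of the network, in decreasing order. Set $q_{-\Gamma}=1$ and $q_{\Gamma+1}=0$. The differences $\pi_k=q_k-q_{k+1}$, for $|k|\le\Gamma$, are atoms. The variable $u$ has cost $\frac12\phi u^2$, and a last variable $u'$ has cost $\frac12\phi(u'+\chi\sqrt n/\phi)^2$. The four final atoms are

$$\pm\frac1\Gamma\Big(u-\frac12\sum_k(-1)^k\pi_k\Big),\qquad\pm\frac1\Gamma\Big(u'-\frac1{2\sqrt n}\sum_k(-1)^kk\,\pi_k\Big).$$

The purpose of $u'$ is to cancel the contribution of the probes to the stationarity condition for $u$ in setting (a).

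In the program, every counter atom is multiplied by $\rho=\sqrt\phi/L^6$. All $\lambda_k$ are at least $\phi$. Direct substitution therefore gives, for large $n$, $\|\mathbf a_A\|^2\le1/2$ for every atom and $|\beta_A|\lesssim\sqrt\phi$ for every counter atom.

*Step 4: the distribution.* Give each anchor probability $2/5$. Give each probe and each guard probability $1/(20N)$. Spread probability $1/30$ uniformly over each of three groups: the $O(n/L^2)$ atoms of the first two layers, the atoms $\pi_k$, and the four final atoms. Let $P_A$ be the probability of an atom or anchor $A$.

Call a training set *regular* if:

- each anchor and each counter atom $A$ occurs at least $0.9nP_A$ times;
- each probe occurs at most $L$ times, and there are at most $0.101n$ probe instances in total;
- $|k_B|\le L^6$ for every block, and $|S|\le\Gamma$.

With probability tending to one, uniformly over $n<l\le2n$, the set $T_l$ and all its leave-one-out subsets are regular. The first two conditions follow from Chernoff bounds, since $nP_A=\Omega(L^2)$ for counter atoms.

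For the third, replace $l$ by a Poisson sample size, at the cost of a factor $e\sqrt l$ in probability. The levels become i.i.d. with bounded exponential moments, and the signs sum to zero. Bernstein's inequality bounds the probabilities of $|k_B|>L^6-2$ and $|S|>\Gamma-2$ by $e^{-\Omega(L^2)}$. Deleting an instance changes these sums by at most $2$.

In Steps 5 and 6 we fix a regular training set and solve (13).

*Step 5: multipliers of the counter.* Suppose that the cell variables and cell multipliers satisfy

$$|s_B-k_B|<\tfrac14\ \text{ for all }B,\qquad|\Pi-\chi S|\le\phi,\quad\text{where }\Pi=\sum_{\text{cell atoms}}\mu_A\,\partial_uA. \tag{15}$$

Give $t,t'$ their smallest values that make the first-layer atoms nonnegative. Then $t-t'=\mathbb 1[k\le k_B]$, so exactly $D/2+S$ bits equal one. Let the comparators sort them. This gives $\pi_k=\mathbb 1[k=S]$. Put $u=(-1)^S/2$ and $u'=uS/\sqrt n$. All counter atoms are now nonnegative.

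We assign multipliers, only to atoms that vanish, working backward through the layers. For now we ignore the factor $\rho$. The *residual* of a variable is the partial derivative of $Q-\sum\mu_AA$ with the multipliers assigned so far.

The residuals of $u$ and $u'$ are $\phi u-\Pi$ and $\phi u'+\chi\sqrt n$. Multipliers of size $O(\phi\Gamma^2)$ on the final atoms cancel them. They pass to the outputs the gradient of $\sum_kE_k\pi_k$, with the coefficients

$$E_k=\tfrac12(-1)^k\Big(\phi u-\Pi+(\phi u'+\chi\sqrt n)\frac k{\sqrt n}\Big)=\tfrac12(-1)^k\chi(k-S)+O(\phi L^2)$$

held fixed. Give $\pi_k$ the multiplier $\chi|k-S|+\frac12(-1)^k\chi(k-S)$. It lies in $[0,3\phi\Gamma]$ and vanishes at $k=S$. What remains is the gradient of $\sum_ke_k\pi_k$, where $e_k=-\chi|k-S|+O(\phi L^2)$. Its derivative with respect to $q_k$ is $e_k-e_{k-1}=O(\phi L^2)$.

Next consider a comparator whose outputs $p,p'$ have residuals $F,F'$. Name its inputs so that $p=a$ at the chosen point. There are three cases.

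- If $F\ge F'$, subtract $(F-F')(p-a)+F'\Delta$ from $Fp+F'p'$. This leaves $Fa+F'a'$.
- If $F<F'$ and $p=1$, subtract $(F'-F)(1-p)+F'\Delta$. This leaves $F'(a+a')$ plus a constant.
- If $F<F'$ and $p=0$, then $p'=0$. Subtract $(F'-F)p'+F\Delta$. This leaves $F(a+a')$.

Each case uses nonnegative multipliers on vanishing atoms. It cancels both output residuals and passes at most $\max(|F|,|F'|)$ to each input. The costs add at most $\phi$ at each depth. Thus all residuals and multipliers in the network are $O(\phi L^2)$.

Finally, if a bit receives $F$, then $t$ and $t'$ have residuals $\phi L^3(t+1)+F$ and $\phi L^3(t'+1)-F$. Both are positive, and we use them as the multipliers of the corresponding vanishing atoms. Those atoms involve $s_B$ exactly when $k\le k_B$. Hence the counter adds $\sigma_j\nu_B$ to the residual of $z_j$, where

$$\nu_B=2\phi L^3\sum_{k\le k_B}(t+t'+2)\in[0,\phi L^{16}]. \tag{16}$$

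The terms $\pm F$ have cancelled. So $\nu_B$ is a continuous function of $s_B$ alone on the interval $|s_B-k_B|<1/4$.

Every multiplier constructed is $\lesssim\phi\,nP_A$. After restoring the factor $\rho$, the counter atoms satisfy

$$\mu_A\lesssim\sqrt\phi\;nP_A,\qquad\sum_{\text{counter atoms}}\mu_A(2+|\beta_A|)\lesssim n(\sqrt\phi+\phi). \tag{17}$$

The exponents hidden here do not depend on $K_1$.

*Step 6: multipliers of the cells.* Fix $u=(-1)^S/2$, and suppose that a number $r$ with $|r|\le\phi L^{16}$ is added to the residual of $z$. The following choices satisfy the first two conditions of (13) within a cell. Here $\mu_P$ and $\mu_G$ are the multipliers of the probe and the guard, and multipliers not listed are zero.

(a) We have $|r|=o(C\kappa\delta)$. If only the guard occurs, take $z=0$ and $\mu_G=C\delta+r/\kappa$. Otherwise, with $k$ copies of the probe, take $z=k-\delta-r/(C\kappa)$ and $\mu_P=Ck$. The probe atom is negative because $\kappa k\le1/L$. The value $z$ is within $2\delta$ of the level, and $\Pi=\varepsilon CS=\chi S$.

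(b) If the probe occurs, take $z=1-\varepsilon u$ and $\mu_P=4(z+1)+r\in(0,9)$. If only the guard occurs, take $z=0$ and $\mu_G=4(4+r)\in(0,17)$. If neither occurs, take $z=-1-r/4$. The value $z$ is within $o(1/m)$ of the level, and $0\le\Pi\le9\varepsilon N=\phi$.

(c) If the probe is absent, take $z'=0$ and $z=-r/\Lambda$. If only the probe occurs, solve $u+z'+z/4=1$ and $\Lambda z+r=z'$, and take $\mu_P=4z'$; here $z'=1-u+o(1)$. If both occur, take $z=1$, $z'=\frac34-u$, $\mu_P=4(\Lambda+r)$ and $\mu_G=\mu_P-4z'$. The value $z$ is within $o(1/m)$ of the level, and $0\le\Pi=\sum_j4z_j'\le7N=\phi$.

In every setting, (15) holds for all admissible values of $r$. Within one block, set $r=\sigma_j\nu$, compute $s_B$, and then compute $\nu_B$ from (16). This defines a continuous map of $[0,\phi L^{16}]$ into itself. Choosing a fixed point in each block makes all residuals vanish simultaneously.

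It remains to choose $H$ and check the bounds on the multipliers.

In setting (a), take $H=Cn/3$. The probes contribute at most $3.01\cdot0.101\,Cn$ to the sum in (13), and the guards contribute $o(n)$. For large $K_1$, (17) shows that the counter contributes $o(n)$ and that its multipliers satisfy $\mu_A\le c_A$.

In setting (b), take $H=4n$. The cells contribute at most $39N$, and the counter contributes $o(n)$. Weights of at least $20$ ensure $\mu_A\le c_A$.

In setting (c), the sum in (13) is $\lesssim n^2$. Take $H=n^2L^{K_2}$ for a large absolute constant $K_2$. Weights of at least $3nL^{K_2}$ ensure $\mu_A\le c_A$.

In each setting an anchor has at least $0.36n$ copies, so its total weight is at least $H$. Also $2(1+\beta_A)^2\le H$ for large $n$. Thus (14) holds for every regular training set.

*Step 7: counting the errors.* Let $|\theta|\le\varepsilon/3$. Call all cells *active*, except the cells with $\sigma_j=-1$ in setting (a), and let $N'\ge N/2$ be the number of active cells.

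By (14) and Step 6, a regular training set classifies everything correctly, except possibly the probes of active cells in which the probe is absent. Consider such a cell.

- If its guard occurs, the prediction on its probe is $\varepsilon(u+o(1))$. This is an error exactly when $u<0$.
- If its guard is absent, the error indicator is $Y$, where $Y=1$ in settings (a) and (b), and $Y=\mathbb 1[u<0]$ in setting (c).

Deleting the only probe of a cell whose guard occurs changes $S$ by one, and so reverses $u$. In setting (c), deleting the only probe of a cell without a guard leaves $u$ unchanged.

Let $n_{i1}$ and $n_{i0}$ count the active cells that contain exactly $i$ copies of the probe, with and without the guard respectively. When $T_l$ and its leave-one-out subsets are regular,

$$R^\theta=\frac{n_{01}\mathbb 1[u<0]+n_{00}Y}{20N},\qquad R^\theta_{\rm LOO}=\frac{n_{11}\mathbb 1[u>0]+n_{10}Y}{l}.$$

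Put $\lambda=l/(20N)\in[\frac12-o(1),1]$. The Poisson approximation for the means and the bounded differences inequality give, for $i=0,1$,

$$n_{i1}/N'=\lambda^ie^{-\lambda}(1-e^{-\lambda})+o_P(1),\qquad n_{i0}/N'=\lambda^ie^{-2\lambda}+o_P(1).$$

The terms containing $Y$ cancel, and we obtain

$$R^\theta_{\rm LOO}-R^\theta=(-1)^S\,\frac{N'}{20N}\,e^{-\lambda}(1-e^{-\lambda})+o_P(1).$$

For large $n$, the coefficient of $(-1)^S$ is at least $0.23/40>1/200$.

Finally we determine the law of the sign. By the same law of large numbers, the conditional probability that one further instance changes the parity of $S$ is within $o_P(1)$ of a deterministic number in $[1/100,1/10]$. Revealing the last $k$ instances one at a time therefore gives $|E(-1)^S|\le0.98^k+o(1)$ for every fixed $k$. Each sign thus has probability tending to $1/2$. Taking $K>\max(K_1,K_2)$ completes the proof. ∎

## References

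R. F. Barber and R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.

K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

P. C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference I. arXiv:2501.02624, 2025.

A. Block, Y. Dagan, N. Golowich and A. Rakhlin. Smoothed online learning is as easy as statistical learning. arXiv:2202.04690, 2022.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

M. C. Campi and S. Garatti. Compression, generalization and learning. *JMLR*, 24, 2023.

S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

S. Chatterjee and S. Ray. On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513, 2024.

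L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153, 2015.

S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

T. Joachims. Estimating the generalization performance of an SVM efficiently. *ICML*, 2000.

M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11, 1999.

J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.

G. Last and I. Molchanov. Poisson hulls. arXiv:2212.02150, 2022.

C.-F. Lin and S.-D. Wang. Fuzzy support vector machines. *IEEE Transactions on Neural Networks*, 13, 2002.

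K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

E. Pintelas. The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595, 2027.

K. Rahnama Rad, W. Zhou and A. Maleki. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. arXiv:2003.01770, 2020.

W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6, 1978.

I. Sarafis, C. Diou and A. Delopoulos. Span error bound for weighted SVM with applications in hyperparameter selection. arXiv:1809.06124, 2018.

J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. *JMLR*, 25, 2024.

V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 12, 2000.

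H. Zou, A. Auddy, K. Rahnama Rad and A. Maleki. Theoretical analysis of leave-one-out cross validation for non-differentiable penalties under high-dimensional settings. arXiv:2402.08543, 2024.

S. Zuyev. Stopping sets: gamma-type results and hitting properties. *Advances in Applied Probability*, 31, 1999.
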